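# Bipolar Hebbian Networks in Noise Approximate Every Stationary Process

Claude

*Autonomous unpublished manuscript*

**Abstract**—A bidirectional network that learns with the signal Hebb law has a Lyapunov function, and without noise it comes to rest. Kosko's theory of the *random adaptive bidirectional associative memory* (RABAM) asserts that additive noise only makes such a network vibrate about rest. We show that noise can instead produce any stationary behavior of a neuron.

Give one field a fixed signal function that changes sign, such as tanh. Let the other field be one neuron whose signal has a positive lower bound. For a suitable network size and suitable amplification and decay functions, this neuron obeys any prescribed stochastic delay equation with linear decay and bounded feedback, up to an arbitrarily small drift error. Its equilibrium law can be made arbitrarily close, in the weak topology, to the law of any stationary process with continuous paths.

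All neurons have the same noise variance $\sigma^2$, and the synapses may be noisy or noiseless. The variance can be arbitrarily small if the amplifications are scaled by $\sigma^2$ and time is measured in units of $\sigma^{-2}$. Learning is thus fast in these networks. For noiseless synapses the sign condition is necessary as well as sufficient, because one-signed signals force nonnegative autocorrelations.

## I. STRUCTURAL STABILITY AND NOISE-INDUCED DYNAMICS

What does a Lyapunov function tell us about a network once noise is added? Must the noisy network stay near the states where the noiseless network rests? Can it oscillate? Is there any behavior that it cannot sustain?

Kosko [10] proposed a reassuring answer. His adaptive bidirectional associative memory (ABAM) theorem [9], [10] extends Cohen–Grossberg stability [4] to networks whose synapses learn while their neurons change. He then added Brownian noise to every neuron and synapse. He argued that the expected Lyapunov function still decreases. He concluded that the noisy network behaves on average like the noiseless one, whatever its size and however large its finite noise variances.

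The argument omits a second-order Itô term, as Section II recalls. That observation is elementary, and it leaves the qualitative conclusion open. Noise also keeps a Langevin system from minimizing its energy, yet that system has a reversible equilibrium with no sustained rhythm. One might hope that a corrected RABAM theorem would at least exclude coherent oscillation or chaotic signals.

We show that no such theorem holds in the generality of [10]. Suppose that the signals of one field change sign and that the other field is one neuron with a uniformly positive signal. As the remaining neuron functions and the network size vary, the equilibrium laws of that neuron, in rescaled time, are dense among all stationary laws on continuous paths. Every synapse in these examples is bidirectional and obeys the plain Hebb law. Every example comes to rest when the noise is removed. We also prove a restriction that does hold, for one-signed signals and noiseless synapses.

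Noise-induced oscillation is known in other models. Scheutzow [22] showed that noise can create periodic laws in mean-field diffusions. Later examples use excitatory and inhibitory populations [24], excitable units [15], or frustrated interactions [18]. Clark and Abbott [3] study chaos when Hebbian plasticity is added to a random asymmetric matrix. These works analyze particular systems.

Approximation of general stochastic dynamics is known for recurrent networks with freely trained asymmetric weights [20]. Šíma and Orponen [23] showed that noiseless symmetric networks can simulate general convergent computations, which are necessarily transient. We know of no earlier result that obtains arbitrary *stationary* behavior by adding noise to symmetric networks with a Lyapunov function.

The proof borrows several ideas. A diffusion among deep wells acts like a jump process [11]. A state-dependent ratio of noise to mobility reweights the wells [2], [13]. Polynomials in exponential filters approximate functionals with fading memory [1], and feeding such a functional back yields general dynamics [16]. The new step is to build each term of the polynomial, with either sign, from noisy scalar neurons and reciprocal Hebbian synapses.

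## II. THE SIGNAL HEBB RABAM AND ITS EQUILIBRIUM

### A. Regular Networks

The field $F_X$ has $n$ neurons with signal function $S$. The field $F_Y$ has $p$ neurons with signal function $R$. Throughout, signal functions are smooth and bounded, with positive first derivative and with bounded first and second derivatives. A signal function is *bipolar* if it takes both signs.

The diffusion RABAM of [10, eqs. (47)–(49)] is

$$dx_i=-a_i(x_i)\Big[b_i(x_i)-\sum_j R(y_j)m_{ij}\Big]dt+\sigma\,dB_i \tag{1}$$

$$dy_j=-a_j(y_j)\Big[b_j(y_j)-\sum_i S(x_i)m_{ij}\Big]dt+\sigma\,dB_j \tag{2}$$

$$dm_{ij}=[-m_{ij}+S(x_i)R(y_j)]\,dt+\nu\sigma\,dB_{ij}. \tag{3}$$

The indices $i$ and $j$ refer to different fields. The Brownian motions are standard and independent. We allow $0\le\nu\le1$, so that $\nu=1$ gives equal noise everywhere and $\nu=0$ gives noiseless synapses.

Call the network *regular* if each amplification function $a$ and decay function $b$ is smooth and

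1. $a$ lies between two positive constants;
2. $a$ and $ab$ have bounded first derivatives;
3. $x\,a(x)b(x)\ge cx^2-C$ for some positive $c$ and $C$.

The drift then has linear growth and is confining. So none of the effects below comes from escape to infinity.

### B. What the Lyapunov Function Controls

The ABAM Lyapunov function is

$$L=-\sum_{i,j}S(x_i)R(y_j)m_{ij}+\sum_i\int_0^{x_i}S'b_i+\sum_j\int_0^{y_j}R'b_j+\frac12\sum_{i,j}m_{ij}^2. \tag{4}$$

Without noise $\dot L=-\mathcal D$, where $\mathcal D$ is a sum of the squared drifts with positive weights [10]. Trajectories of a regular noiseless network are bounded. So they approach the set of rest points, and all velocities tend to zero.

With noise, Itô's formula gives

$$\frac{d}{dt}E(L)=-E(\mathcal D)+\frac{\sigma^2}{2}E\Big(\sum_i\partial_{x_i}^2L+\sum_j\partial_{y_j}^2L+\nu^2np\Big). \tag{5}$$

The last term is the one omitted in [10]. The Itô and Stratonovich equations for the state do agree, but the Stratonovich integral of $\nabla L$ need not have mean zero. For one fixed network, (5) makes the stationary value of $E(\mathcal D)$ small as $\sigma\to0$. It gives no bound that is uniform over networks.

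### C. Slow Time

Until Section VI we take $p=1$ and assume $\inf R>0$. An example is $S=\tanh$ and $R=2+\tanh$. The lone $F_Y$ neuron has activation $y$ and functions $a_0,b_0$.

Given a regular network, multiply every amplification function by $\sigma^2$. This is again a regular RABAM, with the same function $L$. With time measured in units of $\sigma^{-2}$, its equations are

$$dx_i=a_i(x_i)[m_iR(y)-b_i(x_i)]\,dt+dB_i \tag{6}$$

$$dy=a_0(y)\Big[\sum_i m_iS(x_i)-b_0(y)\Big]dt+dB_0 \tag{7}$$

$$dm_i=\sigma^{-2}[S(x_i)R(y)-m_i]\,dt+\nu\,dB_{i0}. \tag{8}$$

We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

*Equilibrium Lemma:* Fix a regular network, and let $0<\sigma\le1$. Then (6)–(8) has a unique stationary law. The law of every solution converges to it in total variation. The stationary solution has finite moments of all orders, and

$$\|m_i-S(x_i)R(y)\|_k\le C_k\sigma \tag{9}$$

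for every $k\ge1$, with $C_k$ independent of $\sigma$ and $\nu$.

*Proof.* By the criterion of [19, Sec. 2], uniqueness and convergence follow from three properties:

- a drift inequality for a function with compact sublevel sets;
- jointly continuous transition densities;
- a point whose every neighborhood is reached with positive probability, at a common time, from any given compact set.

Let $\Lambda=1+|x|^2+y^2+C'|m|^2$ with $C'$ large. Regularity bounds the generator applied to $\Lambda^k$ by $C-c\Lambda^k$. This gives the drift inequality and the finite moments.

The bracket of $\partial_{x_i}$ with the drift has synaptic part $S'(x_i)R(y)\partial_{m_i}\ne0$. So Hörmander's theorem gives smooth densities even if $\nu=0$. A control can move all neurons to zero and hold them there, and then $m_i\to S(0)R(0)$. The support theorem gives the third property.

In the stationary solution,

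$$m_i(t)=\int_{-\infty}^t\sigma^{-2}e^{-(t-s)/\sigma^2}S(x_i(s))R(y(s))\,ds+Z_i(t),$$

where $Z_i(t)$ is centered Gaussian with variance $\nu^2\sigma^2/2$. So the moments of $m_i$ are bounded uniformly in $\sigma$ and $\nu$. Itô's formula for $x_i^{2k}$ and $y^{2k}$, with condition 3, gives the same for the activations. Their increments over a time $s$ therefore have $L^k$ norm at most $C_k(s+\sqrt s)$. Since $S$ and $R$ are bounded and Lipschitz, (9) follows. Q.E.D.

The *equilibrium* of the network means this stationary solution, defined for all real times.

## III. BIPOLAR SIGNALS AND THE CASCADE THEOREM

Put $q=R(y)^2$ and $v=e^{-q}$. To see the mechanism, replace $m_i$ with $S(x_i)R(y)$. Then neuron $i$ feels the drift $a_iSq$, and it acts on $y$ through $S(x_i)^2$. For frozen $q$ its stationary density is proportional to $\exp(2q\int a_iS-2\int a_ib_i)$. Hence

$$\frac{d}{dq}E(S^2)=2\,\mathrm{Cov}\Big(S(x)^2,\int_0^x a_iS\Big). \tag{10}$$

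If $S$ has one sign, the two functions in the covariance rise and fall together. If $S$ is bipolar, both are V-shaped, and $a_i$ can make them rank the two arms in opposite orders. The covariance can then be negative. So noise can turn a Hebbian population into an inhibitory one. We use this to build filters of both signs.

### A. Cascades

Let $\mathcal V$ be the set of measurable functions $v:(-\infty,0]\to[0,1]$, with the weak-* topology of $L^\infty$. It is compact and metrizable. Given positive rates $\mu_1,\dots,\mu_r$, set $J_0=1$ and

$$J_k(t)=\int_{-\infty}^t e^{-\mu_k(t-s)}v(s)J_{k-1}(s)\,ds. \tag{11}$$

We call the functional $v\mapsto J_r(0)$ a *cascade*. A *cascade sum* is a constant plus a finite linear combination of cascades. The next lemma is a form of the Boyd–Chua argument [1].

*Density Lemma:* Every continuous functional on $\mathcal V$ is a uniform limit of cascade sums.

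*Proof.* Let $w_j(t)=\int_{-\infty}^te^{-j(t-s)}v(s)\,ds$ for $j=1,2,\dots$. The functionals $w_j(0)$ are continuous and separate the points of $\mathcal V$. By the Stone–Weierstrass theorem their polynomials are dense. A nonconstant monomial $w^\alpha=\prod_jw_j^{\alpha_j}$ is the bounded solution of

$$\frac{d}{dt}w^\alpha=-\Big(\sum_jj\alpha_j\Big)w^\alpha+v\sum_j\alpha_jw^{\alpha-e_j}.$$

Induction on the degree shows that $w^\alpha(0)$ is a cascade sum. Q.E.D.

### B. Neurons with Wells and Barriers

Let $S$ be bipolar. Translate the activations so that $S(0)=0$. We design one type of neuron for each list of rates $\mu_1,\dots,\mu_r$ and each sign $\varsigma=\pm1$. The design has small positive parameters $\gamma,\ell,h,\kappa$, chosen in that order.

Set $\pi_0=1$ and $\pi_k=\gamma\pi_{k-1}/\mu_k$. Choose disjoint closed intervals

$$I_0<K_1<I_1<\dots<K_r<I_r,\qquad |I_k|=\ell\pi_k,\qquad |K_k|=\frac{\ell}{\mu_k\pi_k}. \tag{12}$$

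The $I_k$ are the *wells* and the $K_k$ are the *barriers*. Place the last well within $\sqrt\ell$ of the positive point $\sqrt{1+\varsigma/2}$. Place all the other intervals within $\sqrt\ell$ of $-1$. This is possible for small $\ell$.

Choose smooth functions $U$ and $\Gamma$ as follows.

- $U$ equals 0 on the wells and 1 on the barriers. It is strictly monotone on each component of their complement, and $U(\xi)=\xi^2$ for $|\xi|\ge2$.
- $\Gamma$ is nondecreasing. It rises from $k-1$ to $k$ in the gap between $I_{k-1}$ and $K_k$, for $k=1,\dots,r$, and is locally constant elsewhere.

Thus $\Gamma=k$ on $K_k$ and on $I_k$. The support of $\Gamma'$ lies in the negative half-line. Define the potential $V$ and the length scale $\delta$ by

$$V(\xi,q)=\frac{U(\xi)}h+q\,\Gamma(\xi),\qquad 2\delta^2=\ell^{-2}e^{-1/h}. \tag{13}$$

The neuron has amplification and decay functions

$$a(x)=\kappa-\frac{\Gamma'(x/\delta)}{2\delta S(x)},\qquad b(x)=\frac{U'(x/\delta)}{2h\delta\,a(x)}. \tag{14}$$

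The fraction in $a$ is read as zero where $\Gamma'$ vanishes. Elsewhere $S(x)<0$. So $a\ge\kappa$, and the neuron is regular.

We will see that $x/\delta$ hops to the next well at rate about $\gamma v$ and hops back from $I_k$ at rate about $\mu_k$. The last well lies across the zero of $S$. So its squared signal can be larger or smaller than that of the other wells, as $\varsigma$ dictates.

### C. Cascade Theorem

Let $S$ be bipolar and $\inf R>0$. Let $\mathcal P$ be a cascade sum, and let $\lambda,\eta>0$. Then there is a regular network with $p=1$ such that, for all sufficiently small $\sigma$ and all $\nu\in[0,1]$, the equilibrium of (6)–(8) satisfies

$$dy=(D-\lambda y)\,dt+dB_0,\qquad \|D(t)-\mathcal P(v(t+\cdot))\|_2\le\eta. \tag{15}$$

*Proof.* Write $\mathcal P=c_0+\sum_\alpha c_\alpha J^\alpha$, where the cascade $J^\alpha$ has length $r_\alpha$. Cascades are bounded. So we may assume that the sum is nonempty and that the $c_\alpha$ are nonzero rationals. Take $\gamma$ rational and set $M_\alpha=2|c_\alpha|\gamma^{-r_\alpha}$.

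Population $\alpha$ consists of $NM_\alpha$ neurons (14), with the rates of $J^\alpha$ and the sign of $c_\alpha$. Here $N$ is a large integer that makes these numbers integers. All populations share $\gamma,\ell,h,\kappa$, and hence $\delta$. Define the $F_Y$ neuron by

$$a_0(y)=\frac1{N\delta^2S'(0)^2R(y)},\qquad a_0(y)b_0(y)=\lambda y-c_0+\sum_\alpha M_\alpha. \tag{16}$$

The network is regular.

Put $\xi_i=x_i/\delta$ and $G(\xi)=S(\delta\xi)^2/(\delta S'(0))^2$. Let $\langle\cdot\rangle_\alpha$ denote the average over population $\alpha$. Substitution in (6) and (7) gives the equation in (15), together with

$$d\xi_i=\Big[-\frac{V_\xi(\xi_i,q)}{2\delta^2}+\frac{\rho_i}\delta\Big]dt+\frac{dB_i}\delta \tag{17}$$

$$D=c_0+\sum_\alpha M_\alpha\big(\langle G\rangle_\alpha-1\big)+\rho_0. \tag{18}$$

The remainders are

$$\rho_i=\kappa S(x_i)q+a_i(x_i)R(y)[m_i-S(x_i)R(y)],\qquad \rho_0=a_0(y)\sum_iS(x_i)[m_i-S(x_i)R(y)].$$

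Call $(N,\kappa,\sigma,\nu)$ *admissible* for $h$ if

$$N\ge\delta^{-4},\qquad \|\rho_i\|_8\le\delta^2\quad(i=0,1,\dots,n). \tag{19}$$

Given $h$, fix $N$ large and then $\kappa$ small. By (9), condition (19) then holds for all sufficiently small $\sigma$ and all $\nu$.

We now fix $\gamma$ and $\ell$ and let $h\to0$, so that $\delta\to0$. Constants $C$ may depend on $\gamma$ and $\ell$, but not on $h$ or on the admissible parameters. A term $o(1)$ tends to zero uniformly in the neuron index and the admissible parameters, in $L^2$ if it is random. Upper limits include a supremum over admissible parameters.

*1) Moments.* We have $\xi^7V_\xi\ge(2\xi^8-C)/h$. Apply Itô's formula to $\xi_i^8$ and use stationarity:

$$16E(\xi_i^8)\le C+56hE(\xi_i^6)+16h\delta\,E|\xi_i^7\rho_i|.$$

So $\|\xi_i\|_8\le C$. Since $0\le G(\xi)\le C\xi^2$, the norms $\|G(\xi_i)\|_4$ and $\|D\|_4$ are bounded by $C$. Variation of constants gives $\|y\|_4\le C$. Hence

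$$dq=\beta\,dt+\beta_1\,dB_0,\qquad \|\beta\|_4\le C,\qquad|\beta_1|\le C.$$

Let $\mathcal A=(2\delta^2)^{-1}e^V\partial_\xi e^{-V}\partial_\xi$. For a function $f(\xi,q)$, Itô's formula reads

$$df=\Big[\mathcal Af+\frac{\rho_i}{\delta}f_\xi+\beta f_q+\frac{\beta_1^2}2f_{qq}\Big]dt+\frac{f_\xi}\delta\,dB_i+\beta_1f_q\,dB_0. \tag{20}$$

There is no cross term, because $B_i$ and $B_0$ are independent.

We use (20) with explicit test functions, in the manner of [12]. They are smooth in $q$ and $C^1$ in $\xi$, and $f_{\xi\xi}$ may jump at the ends of the wells. Formula (20) extends to them by mollification, since $\xi_i$ spends zero time at those points.

*2) The neurons stay in the wells.* Let $\mathcal I$ be the union of the wells of one neuron type. Let $z_k$ be the midpoint of $K_k$, with $z_0=-\infty$ and $z_{r+1}=\infty$. Define

$$\omega_k(q)=\frac1{|I_k|}\int_{(z_k,z_{k+1})\setminus I_k}e^{-U/h-q(\Gamma-k)},\qquad \psi=1_{\mathcal I^c}-\sum_{k=0}^r\omega_k1_{I_k}.$$

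Then $\psi e^{-V}$ has integral zero over each $(z_k,z_{k+1})$. Since $U>0$ off the wells, dominated convergence gives $\omega_k\to0$, uniformly on the bounded range of $q$.

Define $W$ by

$$W(0,q)=0,\qquad W_\xi(\xi,q)=\int_{-\infty}^\xi\psi(u,q)\,e^{V(\xi,q)-V(u,q)}\,du.$$

Then $2\delta^2\mathcal AW=\psi$.

Let $\xi\in[z_k,z_{k+1}]$. If $\xi$ lies in $I_k$ or to its left, the integral may start at $z_k$. If $\xi$ lies to the right of $I_k$, it equals minus the integral from $\xi$ to $z_{k+1}$. In both cases $U(u)\ge U(\xi)$ on the range of integration. So for $h\le1$,

$$e^{(U(\xi)-U(u))/h}\le e^{U(\xi)-U(u)}.$$

The integral of the right side over that range is bounded uniformly in $\xi$, since $U$ is quadratic at infinity.

The variable $q$ enters only through $\omega_k$ and $e^{q(\Gamma(\xi)-\Gamma(u))}$. These factors and their first two $q$-derivatives are bounded by $C$. Therefore

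$$|W_\xi|\le C,\qquad |W_q|+|W_{qq}|\le C|\xi|.$$

Take expectations in (20) with $f=W$. Stationarity gives $|E(\mathcal AW)|\le C$, and so $|E(\psi)|\le C\delta^2$. Thus

$$\Pr(\xi_i\notin\mathcal I)\le C\delta^2+\max_k\sup_q\omega_k(q)=o(1). \tag{21}$$

*3) The hopping rates.* For $1\le k\le r$, let $\chi_k$ rise linearly from 0 to 1 across $I_{k-1}$, equal 1 between $I_{k-1}$ and $I_k$, and fall linearly to 0 across $I_k$. Let it vanish elsewhere. Define

$$\phi_k(\xi,q)=\frac1{|K_k|}\int_{-\infty}^\xi e^{(U(u)-1)/h+q(\Gamma(u)-k)}\chi_k(u)\,du.$$

Then $e^{-V}\partial_\xi\phi_k=|K_k|^{-1}e^{-1/h-qk}\chi_k$. By (12) and (13) we obtain the exact identity

$$\mathcal A\phi_k=\frac{\ell^2}{|K_k|}\,e^{V-qk}\chi_k'=\gamma v\,1_{I_{k-1}}-\mu_k1_{I_k}. \tag{22}$$

On the support of $\chi_k$ we have $U\le1$. Equality holds only on $K_k$, where $\Gamma=k$. So $\phi_k$ and $\partial_\xi\phi_k$ are bounded by $C$. By dominated convergence, $\phi_k$ converges uniformly to the ramp that is 0 to the left of $K_k$ and 1 to its right. Its first two $q$-derivatives converge uniformly to zero.

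Put $\phi_0=1$ and $\phi_{r+1}=0$. By (21),

$$1_{I_k}(\xi_i)=\phi_k(\xi_i,q)-\phi_{k+1}(\xi_i,q)+o(1),\qquad 0\le k\le r. \tag{23}$$

Let $T_k=\langle\phi_k\rangle_\alpha$. Average (20) over the population and use (19), (22), and (23):

$$dT_k=\big[\gamma v(T_{k-1}-T_k)-\mu_k(T_k-T_{k+1})+o(1)\big]dt+d\mathcal M_k. \tag{24}$$

The martingale $\mathcal M_k$ has quadratic variation at rate at most $C/(N\delta^2)+C\sup|\partial_q\phi_k|^2=o(1)$.

*4) The cascade.* The $T_k$ are bounded and stationary. So (24) gives

$$T_k(t)=\int_{-\infty}^te^{-\mu_k(t-s)}\big[\gamma vT_{k-1}-\gamma vT_k+\mu_kT_{k+1}\big]ds+o(1).$$

Compare this with (11), driven by the network's own $v$. Let

$$d_k=\limsup_{h\to0}\|\gamma^{-k}T_k-J_k\|_2,\qquad d=\max_{k\le r}d_k<\infty.$$

Then $d_0=0$. Since $J_k\le(\mu_1\cdots\mu_k)^{-1}$ and $T_{r+1}=0$,

$$d_k\le\mu_k^{-1}d_{k-1}+C_0\gamma(1+d),$$

where $C_0$ depends only on the rates. Iteration gives $d\le C_1\gamma(1+d)$, where $C_1$ also depends only on the rates. So $d\le2C_1\gamma$ for small $\gamma$. We take one $C_1$ for all populations.

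*5) The output.* As $h\to0$, $G(\xi)\to\xi^2$ uniformly on the wells. On $I_r$ the value $\xi^2$ is within $4\sqrt\ell$ of $1+\varsigma/2$. On the other wells it is within $4\sqrt\ell$ of 1. Off the wells,

$$\|G(\xi_i)1_{\mathcal I^c}(\xi_i)\|_2\le\|G(\xi_i)\|_4\Pr(\xi_i\notin\mathcal I)^{1/4}=o(1).$$

With (23) this gives $\limsup\|\langle G\rangle_\alpha-1-\varsigma T_r/2\|_2\le4\sqrt\ell$. Now $M_\alpha\varsigma/2=c_\alpha\gamma^{-r_\alpha}$. So (18) and step 4 yield

$$\limsup_{h\to0}\|D-\mathcal P\|_2\le\sum_\alpha\big(2C_1|c_\alpha|\gamma+4M_\alpha\sqrt\ell\,\big).$$

Choose $\gamma$ and then $\ell$ to make the right side less than $\eta$. Then choose $h$ small, and choose $N$ and $\kappa$ as after (19). Q.E.D.

## IV. ARBITRARY FEEDBACK AND THE RABAM DELAY THEOREM

The field $F_X$ can now compute continuous functionals of the past of $y$ and return them as drift. We also need discontinuous functionals. The noise in $y$ permits them, because it keeps the path from concentrating on small exceptional sets.

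Fix $\lambda,\Theta>0$. Write $y^t\in C[-\Theta,0]$ for the segment $y^t(s)=y(t+s)$. Let $Q$ be the law of such a segment for the stationary Ornstein–Uhlenbeck process $dy=-\lambda y\,dt+dB$.

*Small-Set Lemma:* For all $K,\eta>0$ there is $\eta'>0$ with the following property. Let $(y,D)$ be stationary and adapted, with $dy=(D-\lambda y)\,dt+dB$ and $E(D^2)\le K$. If a Borel set $A$ has $Q(A)\le\eta'$, then $\Pr(y^0\in A)\le\eta$.

*Proof.* Variation of constants gives $E(y^2)\le K'$, with $K'$ depending only on $K$ and $\lambda$. Let $P'$ be the law on $[-\Theta-1,0]$ of the Ornstein–Uhlenbeck process that starts with the law of $y(-\Theta-1)$.

The law of $B+\int D\,dt$ has entropy at most $\frac12E\int D^2dt$ relative to Wiener measure [6], [14]. Apply this conditionally on the starting value. The law of $y$ then has entropy at most $K(\Theta+1)/2$ relative to $P'$. Regard $A$ as an event about the last $\Theta$ time units. The entropy inequality gives

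$$\Pr(y^0\in A)\le\frac{\log2+K(\Theta+1)/2}{\log(1/P'(A))}.$$

From a starting point in $[-M,M]$, the Ornstein–Uhlenbeck density after one time unit is at most a constant $C_M$ times the stationary density. So $P'(A)\le K'/M^2+C_MQ(A)$. Take $M$ large and then $\eta'$ small. Q.E.D.

### A. RABAM Delay Theorem

Let $S$ be bipolar and $\inf R>0$. Let $H:C[-\Theta,0]\to\mathbb R$ be bounded and Borel measurable, and let $\lambda,\epsilon>0$. Then there is a regular network with $p=1$ such that, for all sufficiently small $\sigma$ and all $\nu\in[0,1]$, the equilibrium of (6)–(8) satisfies

$$dy=[H(y^t)-\lambda y+e(t)]\,dt+dB_0,\qquad\|e(t)\|_2\le\epsilon. \tag{25}$$

*Proof.* Let $\bar H=\sup|H|$. Choose $\eta\le1$ with $\eta+2\bar H\sqrt\eta\le\epsilon$. Take $\eta'$ from the small-set lemma with $K=(\bar H+1)^2$. By Lusin's theorem, the restriction of $H$ to some compact set $\mathcal K$ with $Q(\mathcal K^c)\le\eta'$ is continuous.

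The map $\omega\mapsto e^{-R(\omega)^2}$ is continuous from $C[-\Theta,0]$ to the unit ball of $L^\infty[-\Theta,0]$ with its weak-* topology. It is injective because $R$ is positive and strictly increasing. So it maps $\mathcal K$ homeomorphically onto a compact set. By the Tietze theorem there is a continuous functional $\mathcal F$ on the ball such that

$$|\mathcal F|\le\bar H,\qquad\mathcal F(e^{-R(\omega)^2})=H(\omega)\quad\text{for }\omega\in\mathcal K.$$

Regard $\mathcal F$ as a functional on $\mathcal V$ by restricting paths to $[-\Theta,0]$.

The density lemma and the cascade theorem give a network with $\|D-\mathcal F\|_2\le\eta$. Then $E(D^2)\le K$, and so $\Pr(y^t\notin\mathcal K)\le\eta$. Therefore $e=D-H(y^t)$ has norm at most $\eta+2\bar H\sqrt\eta$. Q.E.D.

A further change of time unit replaces the unit noise in (25) with any positive noise level. So the theorem covers, for example, the Mackey–Glass equation [17] with arbitrarily weak noise.

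## V. THE RABAM UNIVERSALITY THEOREM

Give $C(\mathbb R)$ the topology of uniform convergence on bounded intervals. Give its probability laws the weak topology.

We program the network to play one long waveform repeatedly. A brief downward spike marks the start of each repetition, and the feedback reads the time since the last spike. This suffices because periodic processes approximate stationary ones, a fact that goes back to Parthasarathy [21].

### A. RABAM Universality Theorem

Let $S$ be bipolar and $\inf R>0$. Let $Z$ be any real stationary process with continuous paths, and let $\mathcal U$ be any weak neighborhood of its law. Then there is a regular network with $p=1$ such that, for all sufficiently small $\sigma$ and all $\nu\in[0,1]$, the law of $y$ in the equilibrium of (6)–(8) lies in $\mathcal U$.

*Proof.* By stationarity it suffices to approximate $E f(Z)$ for finitely many test functions $f$ on $C[0,T]$. We may assume that each is bounded by 1 and has Lipschitz constant at most 1. Fix $0<\eta\le1/4$. Implied constants below are absolute.

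*1) The waveform.* Join many independent long samples of $Z$ end to end, using straight segments of unit duration. Windows of length $T$ that meet a joining segment form as small a fraction as we please. By the law of large numbers, some realization is a continuous function $\zeta$ on an interval $[0,\Theta]$, with $T\le\eta\Theta$, such that

$$\Big|\frac1\Theta\int_0^{\Theta-T}f(\zeta(s+\cdot))\,ds-Ef(Z)\Big|\le\eta \tag{26}$$

for every test function.

*2) The feedback.* Let $c=\min\zeta-1$. For a segment $\omega$ with $\min\omega\le c$, let $\tau(\omega)$ be the least $s\in[0,\Theta]$ such that $\omega(-s)\le c$. Define the bounded Borel functional

$$g(\omega)=\begin{cases}\zeta(\tau(\omega)),&\min\omega\le c\\ c-1,&\min\omega>c.\end{cases} \tag{27}$$

Apply the delay theorem with $H=\lambda g$. Variation of constants gives

$$y(t)=\int_{-\infty}^t\lambda e^{-\lambda(t-s)}g(y^s)\,ds+u(t),\qquad u(t)=\int_{-\infty}^te^{-\lambda(t-s)}[e(s)\,ds+dB_0(s)].$$

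Choose $\Delta\in(0,T]$ so that $\zeta$ varies by at most $\eta$ on intervals of length $\Delta$. Let $\mathcal T=[0,\Theta/\eta]$.

The Brownian part of $u$ tends to zero in probability, uniformly on $\mathcal T$, as $\lambda\to\infty$. The supremum on $\mathcal T$ of the absolute value of the other part has mean at most $(\Theta/\eta+1/\lambda)\epsilon$. So choose $\lambda$ large and then $\epsilon$ small to obtain

$$(\sup g-\inf g)\,e^{-\lambda\Delta}\le\eta,\qquad\Pr\Big(\sup_{\mathcal T}|u|\le\eta\Big)\ge1-\eta.$$

On this event the path has the following *tracking property*. For each $t\in\mathcal T$, the value $y(t)$ is within $2\eta\le1/2$ of a weighted average of $g(y^s)$ over $s\in[t-\Delta,t]$.

*3) The cycles.* Work on this event, with times in $\mathcal T$. Call $t$ a *marker* if $y(t)\le c$. The tracking property has two consequences.

- If $t_0$ is a marker, then $g\ge c+1$ on $[t_0,t_0+\Theta]$. So $[t_0+\Delta,t_0+\Theta]$ contains no marker.
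- Every closed interval of length $\Theta+\Delta$ contains a marker. Otherwise $g=c-1$ on its last $\Delta$ time units, and its right endpoint would be a marker.

Call a marker $t_1$ *final* if $(t_1,t_1+\Theta]$ contains no marker. Given a marker $t_0$, let $t_1$ be the last marker in $[t_0,t_0+\Delta]$. Apply the first consequence to both $t_0$ and $t_1$. Since $2\Delta\le\Theta$, it shows that $t_1$ is final.

By the second consequence, another marker follows by time $t_1+\Theta+2\Delta$. So successive final markers are between $\Theta$ and $\Theta+3\Delta$ apart. They divide $\mathcal T$ into cycles, apart from end pieces of total length $O(\Theta)$.

After a final marker $t_1$ we have $g(y^t)=\zeta(t-t_1)$ for $t_1\le t\le t_1+\Theta$. Hence

$$|y(t)-\zeta(t-t_1)|\le3\eta\qquad\text{for }t_1+\Delta\le t\le t_1+\Theta.$$

Recall that $\Delta\le T\le\eta\Theta$. By (26), the average of $f(y(t+\cdot))$ over each cycle is $Ef(Z)+O(\eta)$. So is its average over $\mathcal T$.

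Take expectations. The exceptional event contributes $O(\eta)$, and $y$ is stationary. Thus $Ef(y)=Ef(Z)+O(\eta)$. Since $\eta$ was arbitrary, the theorem follows. Q.E.D.

The target can be a sinusoid with uniform random phase. It can be an irreversible waveform that rises slowly and falls quickly. It can be any continuous observable of a chaotic flow under any invariant probability measure.

By the equilibrium lemma, the network approaches this statistical behavior from every initial state and keeps it for all time. By the ABAM theorem, the same network comes to rest if its noise is switched off.

## VI. ONE-SIGNED SIGNALS AND THE RABAM SIGN THEOREM

Is the sign change needed? With positive signals and noiseless synapses the network is cooperative in the sense of Hirsch [8]. Cooperative diffusions are known to preserve positive correlations [7]. We give the short argument for the present case, where the noise is degenerate.

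*Correlation Lemma:* Let (1)–(3) be regular, with any $n$, $p$, and $\sigma$. Suppose that $S,R\ge0$, that $\nu=0$, and that the initial state is deterministic with nonnegative weights. Let $f$ and $g$ be bounded continuous nondecreasing functions of the activations and weights at finitely many times. Then $\mathrm{Cov}(f,g)\ge0$.

*Proof.* The weights stay in some interval $[0,\bar m]$ with $\bar m\ge\sup S\cdot\sup R$. On the region $\mathbb R^{n+p}\times[0,\bar m]^{np}$ the Jacobian of the drift is bounded. Its nonzero off-diagonal entries are

$$a_iR'm_{ij},\quad a_iR,\quad a_jS'm_{ij},\quad a_jS,\quad S'R,\quad SR',$$

and all are nonnegative. So a sufficiently short Euler step preserves both the region and the coordinatewise order.

Every coordinate of every Euler iterate is therefore a nondecreasing function of the independent Brownian increments. Bounded nondecreasing functions of independent variables have nonnegative covariance [5]. The Euler scheme converges in probability, and the inequality passes to the limit. Q.E.D.

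### A. RABAM Sign Theorem

Fix signal functions $S$ and $R$ with $\inf R>0$. Consider all regular networks (6)–(8) with $0<\sigma\le1$ and noiseless synapses. The equilibrium laws of $y$ are weakly dense in the stationary laws on $C(\mathbb R)$ if and only if $S$ is bipolar.

*Proof.* The universality theorem gives sufficiency.

If $S$ is not bipolar, we may assume $S>0$. Indeed, if $S<0$, replace $x_i$ with $-x_i$, $m_i$ with $-m_i$, and $S(x)$ with $-S(-x)$. This gives a regular network with the same process $y$.

Start the network with zero weights. Apply the correlation lemma at times $s$ and $s+t$, and let $s\to\infty$. In equilibrium we obtain

$$\mathrm{Cov}\big(f(y(0)),f(y(t))\big)\ge0 \tag{28}$$

for every $t$ and every bounded continuous nondecreasing $f$. This inequality survives weak limits. It fails for $\cos(t+\varphi)$ with uniform phase $\varphi$: take $t=\pi$ and $f(z)=z$ on $[-1,1]$. Q.E.D.

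## VII. CONCLUSIONS

The ABAM theorem cannot be extended to a general restriction on a neuron's behavior in noisy equilibrium. Consider any weakly closed property of stationary processes that does not depend on the unit of time. If it holds for the neurons of all regular signal Hebb RABAMs, then it holds for every stationary process with continuous paths.

A valid theorem needs further hypotheses. One choice is to fix the network and let the noise tend to zero, as in (5). Our examples do not conflict with this, since their amplifications shrink with the noise variance. Another choice is to require positive signals and noiseless synapses. Then the correlation lemma holds at every network size, noise level, and learning rate.

For the engineer, symmetric weights and a Lyapunov function do not by themselves guarantee that noisy hardware will settle. For the neurobiologist, unmodeled effects need not be harmless merely because they are independent and have mean zero. In our networks they sustain all the long-run activity.

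The examples are large, their neurons are specially designed, and their synapses learn quickly. We give no bound on their size. We have not determined whether universality holds for additive neurons, for slow learning, or for one-signed signals with noisy synapses.

## REFERENCES

[1] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, pp. 1150–1161, 1985.

[2] M. Büttiker, "Transport as a consequence of state-dependent diffusion," *Z. Phys. B*, vol. 68, pp. 161–167, 1987.

[3] D. G. Clark and L. F. Abbott, "Theory of coupled neuronal-synaptic dynamics," *Phys. Rev. X*, vol. 14, 021001, 2024.

[4] M. A. Cohen and S. Grossberg, "Absolute stability of global pattern formation and parallel memory storage by competitive neural networks," *IEEE Trans. Syst., Man, Cybern.*, vol. 13, pp. 815–826, 1983.

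[5] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, pp. 1466–1474, 1967.

[6] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems*. Berlin: Springer, 1985, pp. 156–163.

[7] I. Herbst and L. Pitt, "Diffusion equation techniques in stochastic monotonicity and positive correlations," *Probab. Theory Relat. Fields*, vol. 87, pp. 275–312, 1991.

[8] M. W. Hirsch, "Convergent activation dynamics in continuous time networks," *Neural Networks*, vol. 2, pp. 331–349, 1989.

[9] B. Kosko, "Adaptive bidirectional associative memories," *Appl. Opt.*, vol. 26, pp. 4947–4960, 1987.

[10] B. Kosko, "Unsupervised learning in noise," *IEEE Trans. Neural Networks*, vol. 1, pp. 44–57, 1990.

[11] H. A. Kramers, "Brownian motion in a field of force and the diffusion model of chemical reactions," *Physica*, vol. 7, pp. 284–304, 1940.

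[12] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. Cambridge, MA: MIT Press, 1984.

[13] R. Landauer, "Inadequacy of entropy and entropy derivatives in characterizing the steady state," *Phys. Rev. A*, vol. 12, pp. 636–638, 1975.

[14] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, pp. 885–899, 2013.

[15] E. Luçon and C. Poquet, "Emergence of oscillatory behaviors for excitable systems with noise and mean-field interaction: A slow-fast dynamics approach," *Commun. Math. Phys.*, vol. 373, pp. 907–969, 2020.

[16] W. Maass, P. Joshi, and E. D. Sontag, "Computational aspects of feedback in neural circuits," *PLoS Comput. Biol.*, vol. 3, e165, 2007.

[17] M. C. Mackey and L. Glass, "Oscillation and chaos in physiological control systems," *Science*, vol. 197, pp. 287–289, 1977.

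[18] E. Marini, L. Andreis, F. Collet, and M. Formentin, "Noise-induced periodicity in a frustrated network of interacting diffusions," arXiv:2209.08829, 2022.

[19] J. C. Mattingly, A. M. Stuart, and D. J. Higham, "Ergodicity for SDEs and approximations: Locally Lipschitz vector fields and degenerate noise," *Stochastic Process. Appl.*, vol. 101, pp. 185–232, 2002.

[20] R. Nartallo-Kaluarachchi, R. Lambiotte, and A. Goriely, "Embedding stochastic dynamics in latent manifolds of recurrent neural networks," arXiv:2602.14885, 2026.

[21] K. R. Parthasarathy, "On the category of ergodic measures," *Illinois J. Math.*, vol. 5, pp. 648–656, 1961.

[22] M. Scheutzow, "Noise can create periodic behavior and stabilize nonlinear diffusions," *Stochastic Process. Appl.*, vol. 20, pp. 323–331, 1985.

[23] J. Šíma and P. Orponen, "Continuous-time symmetric Hopfield nets are computationally universal," *Neural Comput.*, vol. 15, pp. 693–733, 2003.

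[24] J. Touboul, G. Hermann, and O. Faugeras, "Noise-induced behaviors in neural mean field dynamics," *SIAM J. Appl. Dyn. Syst.*, vol. 11, pp. 49–81, 2012.
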